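\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\sgn}{sign}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\title{A spectral characterization of the best approximation by\\ finite mixtures in log-concave exponential families on the line}
\author{Claude}
\date{Autonomous unpublished manuscript}
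\maketitle

\begin{abstract}
We study how well a mixture can be approximated in total variation by a mixture with $m$ components. For every one-parameter natural exponential family with log-concave Lebesgue densities, and for every mixing distribution, we show that the best error lies between $\tau_m/4$ and $Cm^{25}\tau_m$. Here $C$ is an absolute constant, and $\tau_m$ is the sum of all but the $m$ largest eigenvalues of the Hellinger affinity operator. A version with polynomial factors on both sides also covers Gaussian scale mixtures. Since the same $m$ appears on both sides, exact exponents follow. For example, the best approximation of Student's $t_\nu$ by $m$ centered Gaussians has error $\exp(-(1+o(1))\pi\sqrt{\nu m})$. The proof compares the mixture problem and the spectral problem with a single obstacle problem in the complexified parameter space. For Gaussian location mixtures in any fixed dimension and for Poisson mixtures, we give a spectral characterization that loses only constant factors, in the error and in $m$. It settles two rate questions of Ma, Wu and Yang \cite{MWY24}.
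\end{abstract}

\tableofcontents

\section{Introduction}
Let $\{p_\theta:\theta\in\Theta\}$ be a family of probability densities. A probability measure $P$ on $\Theta$, called the mixing distribution, defines the mixture $f_P=\int p_\theta\,dP(\theta)$. Write $\mathcal P_m$ for the probability measures on $\Theta$ with at most $m$ atoms, and set
\[
\E(m,P)\triangleq\inf_{Q\in\mathcal P_m}\TV(f_Q,f_P),\qquad
m^\star(\epsilon,P)\triangleq\min\{m:\E(m,P)\le\epsilon\}.
\]
Quantities of this kind control the metric entropy of mixture classes. Their analogue for the Kullback--Leibler (KL) divergence governs the capacity of a Gaussian channel with a finite input alphabet \cite{WV10}. The minimization is nonconvex in the locations of the atoms.

For Gaussian location mixtures, Ma, Wu and Yang \cite{MWY24} found the worst case of $m^\star$, up to constant factors, over compactly supported and sub-Weibull classes. Their converse rests on a rank obstruction: a moment matrix of an $m$-atomic distribution has rank at most $m$, so small approximation error forces small eigenvalues. This raises a basic question. Is rank the only obstruction? More precisely, is there a linear operator whose spectrum determines $\E(m,P)$ for each individual $P$, and does this go beyond the Gaussian model?

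We answer this question for a broad class of exponential families. The operator is the integral operator $T_P$ on $L^2(P)$ whose kernel is the Hellinger affinity
\[
k(\theta,\theta')\triangleq\int\sqrt{p_\theta\,p_{\theta'}}\,dx .
\]
It is positive semidefinite with trace one. Let $\lambda_1\ge\lambda_2\ge\cdots$ be its eigenvalues, padded with zeros if necessary. By the Eckart--Young theorem,
\begin{equation}\label{eq:tau}
\tau_m(P)\triangleq\sum_{j>m}\lambda_j=\min_{\dim V\le m}\int\dist_{L^2}(\sqrt{p_\theta},V)^2\,dP(\theta),
\end{equation}
where $V$ ranges over linear subspaces of $L^2(dx)$.

\subsection{Main results}
Given a measurable $w\ge0$ on $\R$ with $\int w>0$, consider the natural exponential family
\[
p_\theta(x)=e^{\theta x-A(\theta)}w(x),\qquad A(\theta)=\log\int e^{\theta x}w(x)\,dx,\qquad\Theta=\{A<\infty\}.
\]
The density $p_\theta$ has mean $A'(\theta)$ and standard deviation $\sigma(\theta)=\sqrt{A''(\theta)}$. We require that the skewness be bounded and that the standardized density at the mean be bounded below.

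\begin{assumption}\label{as}
The set $\Theta$ is nonempty and open, and there is $K\ge1$ such that
\[
|A'''(\theta)|\le K\sigma(\theta)^3,\qquad\sigma(\theta)\,p_\theta(A'(\theta))\ge1/K,\qquad\theta\in\Theta.
\]
\end{assumption}

This holds with an absolute $K$ whenever $w$ is log-concave and $\Theta\neq\emptyset$. It also holds for the gamma family of any fixed shape. Through the sufficient statistic $X^2$, shape $1/2$ gives the Gaussian scale family. See Section~\ref{sec:expfam}.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as}, there is $C_K$, depending only on $K$, such that for every $P$ and every $m\ge1$,
\begin{equation}\label{eq:main1}
C_K^{-1}m^{-12}\,\tau_m(P)\le\E(m,P)\le C_K\,m^{25}\,\tau_m(P).
\end{equation}
If $w$ is log-concave and $\Theta\ne\emptyset$, then, with an absolute constant $C$,
\begin{equation}\label{eq:main2}
\tfrac14\,\tau_m(P)\le\E(m,P)\le C\,m^{25}\,\tau_m(P).
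\end{equation}
\end{theorem}

The theorem assumes nothing about $P$, and the constants in \eqref{eq:main2} do not depend on the family. The number of components equals the rank. Consequently $\log\E(m,P)\sim\log\tau_m(P)$ whenever $\tau_m(P)$ is positive and decays faster than every power of $m$. The powers $12$ and $25$ have not been optimized. Some growing factor is needed: already for the Gaussian location family, the ratio $\E/\tau_m$ can exceed a constant times $m^{1/4}$ (Remark~\ref{rem:sharp}).

The proof also expresses $\E(m,P)$, up to a polynomial factor, through an obstacle problem that involves the family only via $A''$; see \eqref{eq:potential}. The two descriptions yield exact exponents.

\begin{corollary}\label{cor:exact}
\begin{enumerate}
\item[(a)] For the Gaussian location family $N(\theta,1)$, all $\sigma>0$ and all $m\ge1$,
\[
\frac14\Big(\frac{\sigma}{1+\sqrt{1+\sigma^2}}\Big)^{2m}\le\E(m,N(0,\sigma^2))\le Cm^{25}\Big(\frac{\sigma}{1+\sqrt{1+\sigma^2}}\Big)^{2m}.
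\]
\item[(b)] For fixed $\nu>0$, the total variation distance from Student's $t_\nu$ to the set of mixtures of $m$ centered Gaussians is $\exp(-(1+o(1))\pi\sqrt{\nu m})$ as $m\to\infty$.
\item[(c)] For fixed $a>0$, the total variation distance from the Pareto density $a(1+x)^{-a-1}$ on $(0,\infty)$ to the set of mixtures of $m$ exponential distributions is $\exp(-(1+o(1))\pi\sqrt{2am})$.
\end{enumerate}
\end{corollary}

Theorem~\ref{thm:main} says little when the error decays polynomially, and it does not cover multivariate or discrete families. The next result treats these situations for the Gaussian location and Poisson models, at the price of a constant factor in $m$.

\begin{theorem}\label{thm:const}
\begin{enumerate}
\item[(a)] For the family $N(\theta,I_d)$, $\theta\in\R^d$, there is an integer $C_d$ such that for every $P$ and every $m\ge1$,
\begin{equation}\label{eq:const}
\E(C_dm,P)\le C_d\,\tau_m(P),\qquad\tau_{C_dm}(P)\le C_d\,\E(m,P).
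\end{equation}
\item[(b)] For the Poisson family and any $P$ on $[0,\infty)$, let $\tilde P$ be the law of $2\sqrt\lambda$ when $\lambda\sim P$. Then \eqref{eq:const} holds with an absolute constant if $\E$ is the Poisson error for $P$ and $\tau$ is computed for $\tilde P$ in the family $N(\theta,1)$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:rates}
\begin{enumerate}
\item[(a)] For the Poisson family, there is an absolute $c>0$ such that, if $\epsilon\le c$ and $0<M\le\epsilon^{-c}$,
\[
\sup_{P([0,M])=1}m^\star(\epsilon,P)\asymp\frac{\log\frac1\epsilon}{\log\Big(1+\sqrt{\frac1M\log\frac1\epsilon}\Big)}\vee1.
\]
\item[(b)] For the family $N(\theta,I_d)$, if $\alpha>0$ and $1\le\beta\le m^{1/d}$,
\[
\sup_{\int|\theta|^\alpha dP\le\beta^\alpha}\E(m,P)\asymp_{\alpha,d}\Big(\frac{\beta}{m^{1/d}}\Big)^{\alpha}.
\]
\end{enumerate}
\end{corollary}

We outline the proof of Theorem~\ref{thm:main}. For a set $S\subset\Theta$ of $m$ nodes, define
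\begin{equation}\label{eq:D}
\begin{aligned}
D_1^S(\theta)&\triangleq\dist_{L^1}\big(p_\theta,\spn\{p_s,\,xp_s:s\in S\}\big),\\
D_2^S(\theta)&\triangleq\dist_{L^2}\big(\sqrt{p_\theta},\spn\{\sqrt{p_s}:s\in S\}\big)^2.
\end{aligned}
\end{equation}
Classical arguments compare $\E(m,P)$ with $\inf_S\int D_1^S\,dP$, and $\tau_m(P)$ with $\inf_S\int D_2^S\,dP$. The difficulty is to compare $D_1^S$ with $D_2^S$. Squaring an $L^2$ approximant does not work, because it creates of order $m^2$ new nodes.

On the dual side, $D_1^S$ is an extremal problem for holomorphic functions with double zeros on $S$, and $D_2^S$ is one for functions with simple zeros. One would like to take a square root, but the other zeros prevent this. We therefore halve the logarithm of the modulus, which is subharmonic, and return to a holomorphic function by the Ohsawa--Takegoshi theorem. The function obtained in this way grows slightly too fast to be admissible. The main step, Lemma~\ref{lem:room}, first modifies the subharmonic function to make room for this growth, at a cost that is uniform over all nodes and all families.

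\subsection{Comparison with previous results}
The main theorems of \cite{MWY24} determine $m^\star$ up to constant factors for the hardest member of a class, and they cover several divergences at once. Our results concern total variation only. They hold for each $P$, and Theorem~\ref{thm:main} identifies the constant in the exponent.

For $P=N(0,\sigma^2)$, the lower bound in \cite{MWY24} is $(8m\sigma)^{-1/2}e^{-\pi m/\sigma}$, and the upper bound has an unspecified constant in the exponent. By Corollary~\ref{cor:exact}(a), the exponent is $2\operatorname{arsinh}(1/\sigma)$. The corresponding question for the KL divergence is not treated here.

For the moment class in dimension one, \cite[Section 5.3]{MWY24} places the error between $(\beta/m)^\alpha/(m\log\frac m\beta)$ and $(\beta/m)^\alpha\log^{\alpha/2}\frac m\beta$, up to constants, and asks for the true rate. For Poisson mixtures, \cite[Section 5.4]{MWY24} gives an upper bound when $M\lesssim\log\frac1\epsilon$ and leaves the optimal rate open. Corollary~\ref{cor:rates} answers both questions. Their question about joint location-scale mixtures lies outside our framework.

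\subsection{Related work}
The closest precedent for Theorem~\ref{thm:main} is the theorem of Adamyan, Arov and Krein \cite{AAK71}, by which a Hankel operator has a best low-rank approximation that is again Hankel. For mixtures of exponential distributions, the $\lambda_j$ are Hankel singular values up to normalization, and $L^1$ error bounds in terms of such values are known from model reduction \cite{GCP88}. That theory relies on factorization in Hardy spaces, which is not available for a general $w$. An analogue for finite positive semidefinite Hankel matrices is given in \cite{KMS25}.

Root-exponential rates are familiar from rational approximation and from approximation by exponential sums \cite{New64,Gan76,Bra86}; see also \cite{SGA26}. For recent uses of the bounds of \cite{MWY24} and of related Toeplitz spectra, see \cite{BD26,GN26}.

Several of our tools are borrowed. Canonical points and generalized Gauss quadrature belong to the theory of Chebyshev systems \cite{KS66,Pin85}. Nodes are selected by volume sampling \cite{DRVW06,GS12}. Our obstacle problem is an instance of partial balayage \cite{GSa94}. Passing from a subharmonic function to a holomorphic one by $L^2$ extension is Demailly's method \cite{Dem92}. The first inequality in Assumption~\ref{as} is self-concordance, which was exploited for log-concave exponential families in \cite{BE15}.

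\subsection{Organization}
Section~\ref{sec:prelim} collects the tools. Sections~\ref{sec:ub} and~\ref{sec:lb} prove the upper and lower bounds of Theorem~\ref{thm:main}. Section~\ref{sec:app} proves Theorem~\ref{thm:const} and the two corollaries.

\subsection{Notations}
A complex parameter is written $z=t+iy$, and a function of $t$, such as $A$, is also regarded as a function of $z$. The Laplacian $\Delta$ is taken in the sense of distributions, so that $\Delta\log|z|^2=4\pi\delta_0$. For a finite set $S\subset\R$, put $\delta_S=\sum_{s\in S}\delta_s$ and $L_S(z)=\sum_{s\in S}\log|z-s|^2$. For $q\in\{1,2\}$, the conjugate exponent is $q'$. In Sections~\ref{sec:ub} and~\ref{sec:lb}, $C$ denotes a constant that depends only on $K$ and may change from line to line.

\section{Preliminaries}\label{sec:prelim}

\subsection{Exponential families}\label{sec:expfam}
An integrable log-concave function has exponentially decaying tails, so $\Theta$ is open when $w$ is log-concave. A log-concave density with mean zero and variance one has an absolutely bounded third moment and is at least $1/8$ at the origin \cite[Section 5]{LV07}. Applied to each $p_\theta$, this gives Assumption~\ref{as} with an absolute $K$. In the gamma family the $p_\theta$ are dilates of one another, so the skewness and the standardized density at the mean are constant, and the assumption holds again.

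Suppose now that Assumption~\ref{as} holds. Let $J$ be the interior of the convex hull of the support of $w\,dx$. Since $\Theta$ is open, $A'$ maps $\Theta$ onto $J$, and $|A'|\to\infty$ at any finite endpoint of $\Theta$ \cite[Chapter 3]{Bro86}. In particular, the assumption implies $w>0$ on $J$.

By affine changes of $x$ and $\theta$, any chosen parameter can be moved to $0$ in such a way that
\begin{equation}\label{eq:normal}
w=p_0,\qquad A(0)=A'(0)=0,\qquad A''(0)=1.
\end{equation}
This preserves $K$ and the distances \eqref{eq:D}. Let $t_0=1/K$. The assumption gives $|(1/\sigma)'|\le K/2$, and therefore
\begin{equation}\label{eq:local}
[-t_0,t_0]\subset\Theta,\qquad\tfrac49\le A''\le4,\quad|A'|\le4,\quad0\le A\le2\quad\text{on }[-t_0,t_0].
\end{equation}
It also gives $|\sigma'|\le KA''/2$, so that $\sigma\le1+K|A'|$. Hence
\begin{equation}\label{eq:saddle}
e^{A(t)-tx}=\frac{w(x)}{p_t(x)}\le K(1+K|x|)\,w(x)\qquad\text{when }x=A'(t).
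\end{equation}

We will use a rounding argument. Let $P_n$ be the images of $P$ under finitely valued maps that converge pointwise to the identity. In all the families considered here, $\theta\mapsto p_\theta$ is continuous in $L^1$. Thus $\E(m,P_n)\to\E(m,P)$, and $\int\dist_{L^1}(p_\theta,V)\,dP_n\to\int\dist_{L^1}(p_\theta,V)\,dP$ for each fixed subspace $V$.

\subsection{Volume sampling}
The following bound of \cite{DRVW06,GS12} also applies to multivariate families. We include its short proof.

\begin{lemma}\label{lem:volume}
For $r\ge m$ there is a set $S$ of $r$ nodes with $\int D_2^S\,dP\le\frac{r+1}{r+1-m}\,\tau_m(P)$.
\end{lemma}
\begin{proof}
Let $G_r=\det(k(\theta_i,\theta_j))_{i,j\le r}$. By Fredholm's expansion, $\int G_r\,dP^{\otimes r}=r!\,e_r$, where $e_r$ is the $r$th elementary symmetric function of the $\lambda_j$. If $e_r=0$, fewer than $r$ of the vectors $\sqrt{p_\theta}$ span $P$-almost all of them, and the claim is trivial.

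Otherwise draw $S$ from the distribution $G_r\,dP^{\otimes r}/(r!\,e_r)$. Since $G_{r+1}(S,\theta)=G_r(S)D_2^S(\theta)$, the mean of $\int D_2^S\,dP$ is $(r+1)e_{r+1}/e_r$. Each set of $r+1$ indices has at least $r+1-m$ elements greater than $m$, so $(r+1-m)e_{r+1}\le\tau_m(P)\,e_r$.
\end{proof}

\subsection{Exponential sums and canonical points}
We use four classical facts. Zeros are counted with multiplicity.
\begin{enumerate}
\item[(F1)] A nonzero function $\sum_i\pi_i(x)e^{s_ix}$, with distinct real $s_i$ and real polynomials $\pi_i$, has fewer than $\sum_i(1+\deg\pi_i)$ real zeros \cite[Part V]{PS76}.
\item[(F2)] If the $\pi_i$ are constants, the number of real zeros is at most the number of sign changes of these constants, listed in increasing order of $s_i$ \cite[Part V]{PS76}.
\item[(F3)] Every $n$-dimensional real subspace of $L^1(J)$ is annihilated by a $\pm1$-valued function with at most $n$ sign changes \cite{HR65}.
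\item[(F4)] Let $x_1,\dots,x_{2m}$ be distinct real numbers. For any finitely supported positive measure with more than $m$ atoms in an open interval, some positive measure with $m$ atoms in that interval gives the same integral to each function $\theta\mapsto e^{\theta x_j}$ \cite[Chapter II]{KS66}.
\end{enumerate}
The next lemma shows that one test function computes $D_1^S(\theta)$ for all $\theta$ at once.

\begin{lemma}\label{lem:canonical}
Under Assumption~\ref{as}, for each $S\subset\Theta$ with $|S|=m$ there are $x_1<\dots<x_{2m}$ such that $h_S(x)=\sgn\prod_j(x-x_j)$ satisfies
\[
\int h_S\,p_\theta\,dx=D_1^S(\theta),\qquad\theta\in\Theta.
\]
\end{lemma}
\begin{proof}
By (F3), some $\pm1$-valued $h$ with $n\le2m$ sign changes in $J$ annihilates all $p_s$ and $xp_s$. Suppose $n<2m$. A nonzero combination of the first $n+1$ functions in the list $e^{s_1x},xe^{s_1x},e^{s_2x},\dots$ vanishes at these $n$ points. By (F1), these zeros are simple and there are no others. The product of this combination with $hw$ then has constant sign and cannot integrate to zero. So $n=2m$, and we may take $h=h_S$.

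By (F1), the space $\spn\{e^{sx},xe^{sx}:s\in S\}$ has a Lagrange basis $\ell_1,\dots,\ell_{2m}$ for the points $x_j$. Put
\[
\rho(\theta,x)=e^{\theta x}-\sum_j\ell_j(x)e^{\theta x_j}.
\]
For fixed $x>x_{2m}$, the function $\rho(\cdot,x)$ has double zeros on $S$, has no further zeros by (F1), and is positive near $+\infty$. Hence it is positive off $S$. For fixed $\theta\notin S$, the function $\rho(\theta,\cdot)$ has exactly the simple zeros $x_j$, again by (F1). Thus $h_S\rho\ge0$, and
\[
D_1^S(\theta)\ge\int h_S\,p_\theta\,dx=e^{-A(\theta)}\int|\rho(\theta,x)|\,w(x)\,dx\ge D_1^S(\theta).\qedhere
\]
\end{proof}

\subsection{Holomorphic extension from a point}
\begin{lemma}\label{lem:OT}
Let $v$ be plurisubharmonic on $\C^d$ with $v(0)>-\infty$. There is an entire function $a$ with $a(0)=1$ and
\[
\int_{\C^d}|a|^2e^{-v}(1+|z|^2)^{-d-2}\le C_d\,e^{-v(0)}.
\]
\end{lemma}
\begin{proof}
The Ohsawa--Takegoshi theorem \cite{OT87} gives a holomorphic $a_0$ on the unit ball with $a_0(0)=1$ and $\int|a_0|^2e^{-v}\le C_de^{-v(0)}$. Let $\chi$ be a fixed smooth cutoff supported in the ball and equal to one near $0$. H\"ormander's theorem \cite[Theorem 4.4.2]{Hor90}, with the weight $v+2d\log|z|$, gives a solution of $\bar\partial g=a_0\bar\partial\chi$ with
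\[
\int|g|^2e^{-v}|z|^{-2d}(1+|z|^2)^{-2}\le C_d\,e^{-v(0)}.
\]
Near $0$, the function $g$ is holomorphic and $v$ is bounded above, so $g(0)=0$. Take $a=\chi a_0-g$.
\end{proof}

\section{Achievability via an obstacle problem}\label{sec:ub}
Assumption~\ref{as} is in force in this section and the next, and $S\subset\Theta$ has $m$ elements.

\subsection{From nodes to a finite mixture}
\begin{proposition}\label{prop:gauss}
For every $P$ and $S$, we have $\E(m,P)\le\int D_1^S\,dP$.
\end{proposition}
\begin{proof}
By rounding, we may assume that $P$ is finitely supported. We may also assume that it has more than $m$ atoms. Take the points $x_j$ of Lemma~\ref{lem:canonical}. Applying (F4) to $e^{-A}dP$ gives a positive $m$-atomic measure $Q$ on $\Theta$ such that the nonzero exponential sum $\int e^{\theta x-A(\theta)}\,d(P-Q)(\theta)$ vanishes at every $x_j$.

This sum has at most $m$ negative coefficients, hence at most $2m$ sign changes among its coefficients. By (F2), the $x_j$ are its only zeros, they are simple, and there are exactly $2m$ sign changes. The last fact forces the coefficient of the largest exponent to be positive. So $h_S(f_P-f_Q)\ge0$, and
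\[
\|f_P-f_Q\|_1=\int D_1^S\,d(P-Q)\le\int D_1^S\,dP.
\]
Normalizing $Q$ moves $f_Q$ by $|Q(\Theta)-1|\le\|f_P-f_Q\|_1$ in $L^1$. Since total variation is half the $L^1$ distance, the claim follows.
\end{proof}

\subsection{The obstacle problem}
Let $\Omega=\Theta+i\R$. Let $\mathcal V_S$ be the set of functions $v\le A$ on $\Omega$ for which $v-L_S$ extends to a subharmonic function on $\Omega$. We exhibit a member below. By the maximum principle, the functions $v-L_S$ are locally bounded above, uniformly in $v\in\mathcal V_S$. The upper semicontinuous regularization of their supremum is subharmonic, so $\mathcal V_S$ has a largest element $v_S$. (See \cite{Ran95} for the standard facts on subharmonic functions.) Define
\[
u_S\triangleq A-v_S.
\]
Thus $u_S$ is the smallest nonnegative solution of $\Delta u\le A''-4\pi\delta_S$ on $\Omega$. The normalization \eqref{eq:normal} changes $u_S$ only by the corresponding change of variable, since affine functions of $t$ are harmonic.

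Both distances in \eqref{eq:D} are determined by this one function.

\begin{proposition}\label{prop:key}
For $q\in\{1,2\}$ and all $\theta\in\Theta$,
\[
C^{-1}m^{-12q}\,e^{-u_S(\theta)}\le D_q^S(\theta)\le e^{-u_S(\theta)}.
\]
\end{proposition}

All three terms vanish on $S$. For the proof we may therefore assume \eqref{eq:normal} and $\theta=0\notin S$, and we do so until the proof is complete. Write $u=u_S$.

\paragraph{Barriers.}
Given $\zeta\in\C$, $\ell>0$ and a bounded, compactly supported probability density $\varrho$ on $\R$, let
\[
b_\zeta(z)=\int\log\frac{(|t-r|+|\Re\zeta-r|+\ell)^2+(y-\Im\zeta)^2}{|z-\zeta|^2}\,\varrho(r)\,dr.
\]
Then $b_\zeta\ge0$, and $b_\zeta(z)\to0$ as $|z|\to\infty$. The logarithm of the numerator is harmonic off the line $t=r$. Across this line its $t$-derivative jumps by $4c/(c^2+(y-\Im\zeta)^2)\le4/\ell$, where $c=|\Re\zeta-r|+\ell$. Hence
\begin{equation}\label{eq:barrier}
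\Delta b_\zeta\le\frac4\ell\,\varrho(t)-4\pi\delta_\zeta.
\end{equation}
Let $U=\sum_{s\in S}b_s$, where $\ell=9Km$ and $\varrho$ is uniform on $[-t_0,t_0]$. By \eqref{eq:local} and \eqref{eq:barrier},
\begin{equation}\label{eq:U}
\Delta U\le\tfrac12A''\mathbf 1_{\{|t|\le t_0\}}-4\pi\delta_S.
\end{equation}
So $A-U\in\mathcal V_S$, and $0\le u\le U$.

At the origin,
\[
U(0)\le\sum_{s\in S}2\log\Big(1+\frac{11Km}{|s|}\Big)\le2m\log(12K^2m)+\sum_{s\in S}2\log_+\frac{t_0}{|s|}.
\]
The sub-mean inequality for $v_S-L_S$ on the circle $|z|=t_0$, together with \eqref{eq:local}, gives $u(0)\ge\sum_{s}2\log_+(t_0/|s|)-2$. Therefore
\begin{equation}\label{eq:U0}
U(0)\le u(0)+Cm\log(em).
\end{equation}

The next lemma says that $u$ uses only a finite part of the background measure $A''\,dt\,dy$.

\begin{lemma}\label{lem:mass}
Extend $u$ by zero outside $\Omega$. Then $u$ is continuous on $\C\setminus S$, and $\Delta u=4\pi(\mu-\delta_S)$ on $\C$, where $\mu$ is a positive measure of total mass $m$ with $4\pi\mu\le A''\,dt\,dy$ on $\Omega$.
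\end{lemma}
\begin{proof}
Take a closed disc in $\Omega\setminus S$, and let $H\ge0$ be the Poisson integral of the boundary values of $u$. As $u$ is bounded and lower semicontinuous there, $\limsup(A-H)\le v_S$ at each boundary point. Also $A-H$ is subharmonic and at most $A$. By the gluing theorem, replacing $v_S$ with $\max(v_S,A-H)$ inside the disc gives a member of $\mathcal V_S$. Maximality of $v_S$ yields $u\le H$.

So $u$ has the sub-mean property, and $0\le\Delta u\le A''$ on $\Omega\setminus S$. A subharmonic function with locally bounded Laplacian is continuous. Applied to $v_S$, this shows that $u$ is continuous, and hence subharmonic, on $\Omega\setminus S$.

If $\Omega\ne\C$, it is a strip or a half-plane. Let $G$ be its Green function. Then $A-2\sum_sG(\cdot,s)\in\mathcal V_S$, so $u\to0$ at every point of $\partial\Omega$. In all cases, the extension of $u$ by zero is continuous and subharmonic on $\C\setminus S$.

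Since $0\le u\le U$, the function $u+L_S$ is bounded above near $S$ and equals $2m\log|z|+o(1)$ at infinity. It therefore extends to a subharmonic function on $\C$ whose Laplacian $4\pi\mu$ has total mass $4\pi m$. The bound on $\mu$ holds because $A-u-L_S$ is subharmonic on $\Omega$.
\end{proof}

\subsection{Making room under the obstacle}
Set
\[
\eta=\frac1{4m\log(em)},\qquad B=\frac{4m^2}{\eta},\qquad I=\{t\in\Theta:|A'(t)|\le B\}.
\]
By Section~\ref{sec:expfam}, $I$ is a closed, possibly unbounded, interval of $\R$ that contains $[-t_0,t_0]$. Let $A_B$ be the $C^1$ function on $\R$ that equals $A$ on $I$ and is affine on each component of $\R\setminus I$. It is convex and $B$-Lipschitz, with $A_B''=A''\mathbf 1_I$. By \eqref{eq:local},
\begin{equation}\label{eq:growth}
A_B(t)\ge\frac4{9K}(|t|-1).
\end{equation}
We now lower the obstacle from $A$ to $(1-\eta)A_B$ at a bounded cost. The truncation will give compactly supported test functions, and the factor $1-\eta$ will pay for smoothing them.

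\begin{lemma}\label{lem:room}
There is a function $v$ on $\C$ such that $v-L_S$ is subharmonic,
\[
v\le(1-\eta)A_B\quad\text{on }\C,\qquad\text{and}\qquad v(0)\ge-u(0)-C.
\]
\end{lemma}
\begin{proof}
We first move the part of $\mu$ that lies outside $I+i\R$ into this strip. For $\zeta$ with $\Re\zeta$ to the right of $I$, form $b_\zeta$ with $\ell=1/m$ and $\varrho=A''\mathbf 1_{[0,\max I]}/B$. This is a probability density, because $A'(0)=0$ and $A'(\max I)=B$. For $\Re\zeta$ to the left of $I$, use $[\min I,0]$ in the same way. In both cases $\varrho$ is supported between $0$ and $\Re\zeta$, so
\[
b_\zeta(0)=\log\frac{(|\Re\zeta|+\ell)^2+(\Im\zeta)^2}{|\zeta|^2}\le\frac{2\ell}{|\Re\zeta|}\le\frac{2K}{m}.
\]
Let $W=\int_{\{\Re\zeta\notin I\}}b_\zeta\,d\mu(\zeta)$. For $z$ in a fixed compact set, $0\le b_\zeta(z)\le2\log(1+c/|z-\zeta|)$ with $c$ independent of $\zeta$. So $W$ is nonnegative, locally integrable, and continuous near $0$. Since $\mu$ has mass $m$, we have $W(0)\le2K$. Lemma~\ref{lem:mass} and \eqref{eq:barrier} give
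\[
\Delta(u+W)\le\Big(1+\frac{4m^2}B\Big)A_B''-4\pi\delta_S=(1+\eta)A_B''-4\pi\delta_S.
\]

Next we mix in the barrier $U$, which by \eqref{eq:U} uses only half of the background. As $4\eta\le1$, the function $\tilde u=(1-4\eta)(u+W)+4\eta U$ is nonnegative, and
\[
\Delta\tilde u\le\big[(1-4\eta)(1+\eta)+2\eta\big]A_B''-4\pi\delta_S\le(1-\eta)A_B''-4\pi\delta_S.
\]
By \eqref{eq:U0} and the choice of $\eta$, we have $\tilde u(0)\le u(0)+C$. Let $v$ be the subharmonic representative of $(1-\eta)A_B-\tilde u$. Then $\Delta v\ge4\pi\delta_S$ and $v\le(1-\eta)A_B$. Since $\tilde u$ is continuous near $0$, we have $v(0)=-\tilde u(0)$.
\end{proof}

\subsection{From potentials to test functions}
\begin{proof}[Proof of Proposition~\ref{prop:key}]
For $h\in L^{q'}(dx)$, define the holomorphic function
\[
F_h(z)=\int h(x)\,e^{zx/q}\,w(x)^{1/q}\,dx,\qquad z\in\Omega.
\]
The function $h$ annihilates the subspace in the definition of $D_q^S$ exactly when $F_h$ vanishes to order at least $2/q$ on $S$. By duality,
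\begin{equation}\label{eq:dual}
D_q^S(0)=\sup\big\{|F_h(0)|^q:\ \|h\|_{q'}\le1,\ F_h\text{ vanishes to order at least }2/q\text{ on }S\big\},
\end{equation}
where $h$ may be complex. For such $h$, H\"older's inequality gives $|F_h|^q\le e^A$. So $q\log|F_h|\in\mathcal V_S$ unless $F_h\equiv0$, and the upper bound follows.

For the lower bound, take $v$ from Lemma~\ref{lem:room} and apply Lemma~\ref{lem:OT} to $2v/q$. We obtain an entire function $a$ with $a(0)=1$ and
\[
\int_\C|a|^2e^{-2v/q}(1+|z|^2)^{-3}\le Ce^{2u(0)/q}.
\]
Near $s\in S$, the weight $e^{-2v/q}$ is at least a positive multiple of $|z-s|^{-4/q}$. So $a$ vanishes to order at least $2/q$ at $s$. Since $A_B$ is $B$-Lipschitz, the sub-mean inequality for $|a|^2$ on discs of radius $1/B$ gives
\[
|a(z)|\le CB\,(1+|z|)^3\exp\Big(\frac{(1-\eta)A_B(t)+u(0)}q\Big).
\]

Let $\gamma=2\eta/(45K)$ and $F(z)=a(z)\big(\sinh(\gamma z)/(\gamma z)\big)^5$. Then $F(0)=1$, and $F$ keeps the zeros of $a$. We have $|\sinh(\gamma z)/(\gamma z)|\le2\gamma^{-1}e^{\gamma|t|}/(1+|z|)$, while $5\gamma|t|\le\eta A_B(t)/q+1$ by \eqref{eq:growth}. Hence
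\[
|F(z)|\le N(1+|z|)^{-2}e^{A_B(t)/q},\qquad N\triangleq CB\eta^{-5}e^{u(0)/q}.
\]

It remains to write $F$ as $F_h$. Define the continuous function
\[
g(x)=\frac1{2\pi q}\int F(t+iy)\,e^{-(t+iy)x/q}\,dy.
\]
By Cauchy's theorem it does not depend on $t$, so
\[
|g(x)|^q\le N^q\inf_{t\in\R}e^{A_B(t)-tx}.
\]
The range of $A_B'$ is $J\cap[-B,B]$. Outside the closure of this set the infimum is zero. Inside the set, \eqref{eq:saddle} gives $|g(x)|^q\le CBN^qw(x)$. Put $h=g/w^{1/q}$ on $J$ and $h=0$ elsewhere. Then $h$ is supported in $[-B,B]$ and bounded by $(CB)^{1/q}N$, so $\|h\|_{q'}\le CBN$.

Fourier inversion gives $F=F_h$ on $\Omega$. By \eqref{eq:dual},
\[
D_q^S(0)\ge(CBN)^{-q}\ge(CB^2\eta^{-5})^{-q}e^{-u(0)}.
\]
Finally, $B^2\eta^{-5}\le Cm^{11}\log^7(em)\le Cm^{12}$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
Choose $S$ by Lemma~\ref{lem:volume} with $r=m$. Propositions~\ref{prop:gauss} and~\ref{prop:key} give
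\[
\E(m,P)\le\int D_1^S\,dP\le\int e^{-u_S}\,dP\le Cm^{24}\int D_2^S\,dP\le Cm^{25}\tau_m(P).\qedhere
\]
\end{proof}

\section{Converse via canonical test functions}\label{sec:lb}
Let $Q\in\mathcal P_m$, and let $S$ be a set of $m$ nodes that contains its support. Since $D_1^S$ vanishes on $S$, Lemma~\ref{lem:canonical} gives
\begin{equation}\label{eq:converse}
2\,\TV(f_Q,f_P)\ge\int h_S(f_P-f_Q)\,dx=\int D_1^S\,dP.
\end{equation}
In the log-concave case, this compares with the spectral problem at no polynomial cost.

\begin{lemma}\label{lem:square}
If $w$ is log-concave, then $D_2^S\le2D_1^S$ on $\Theta$.
\end{lemma}
\begin{proof}
Let $g$ be a real unit vector in $L^2(dx)$ that is orthogonal to every $\sqrt{p_s}$, $s\in S$. Changing variables in the double integral gives $(\int g\sqrt{p_\theta})^2=\int h\,p_\theta$ for all $\theta$, where
\[
h(x)=2\int g(x+r)\,g(x-r)\,\frac{\sqrt{w(x+r)\,w(x-r)}}{w(x)}\,dr,\qquad x\in J.
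\]
By log-concavity and the Cauchy--Schwarz inequality, $|h|\le2$. The function $\theta\mapsto\int h\,p_\theta$ has double zeros on $S$, so $h$ annihilates all $p_s$ and $xp_s$. Hence $(\int g\sqrt{p_\theta})^2\le2D_1^S(\theta)$. Take the supremum over $g$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
By \eqref{eq:tau}, $\int D_2^S\,dP\ge\tau_m(P)$. Proposition~\ref{prop:key} gives $D_2^S\le e^{-u_S}\le Cm^{12}D_1^S$, so \eqref{eq:converse} implies the lower bound in \eqref{eq:main1}. Using Lemma~\ref{lem:square} instead gives the lower bound in \eqref{eq:main2}.
\end{proof}

Combining \eqref{eq:converse} with Propositions~\ref{prop:gauss} and~\ref{prop:key} also gives, under Assumption~\ref{as},
\begin{equation}\label{eq:potential}
C^{-1}m^{-12}\inf_{|S|=m}\int e^{-u_S}\,dP\le\E(m,P)\le\inf_{|S|=m}\int e^{-u_S}\,dP.
\end{equation}

\begin{remark}
Theorem~\ref{thm:main} does not extend as stated to discrete families. For the binomial family with $n$ trials, Gauss quadrature gives $\E(m,P)=0$ once $2m>n$. Yet $\tau_m(P)>0$ for all $m\le n$ if $P$ has infinite support.
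\end{remark}

\section{Applications and extensions}\label{sec:app}

\subsection{Gaussian mixing distributions}
\begin{proof}[Proof of Corollary~\ref{cor:exact}(a)]
Here $k(\theta,\theta')=e^{-(\theta-\theta')^2/8}$. For $P=N(0,\sigma^2)$, Mehler's formula \cite[Section 4.3.1]{RW06} shows that the eigenvalues form a geometric sequence with ratio $\sigma^2/(1+\sqrt{1+\sigma^2})^2$. They sum to one, so $\tau_m(P)$ is the $m$th power of this ratio. Apply \eqref{eq:main2}.
\end{proof}

\begin{remark}[A growing factor is necessary]\label{rem:sharp}
In this example, fix $m$ and let $\sigma\to0$. The orthonormal Hermite functions $\psi_n$ satisfy $|\psi_n|\le\pi^{-1/4}$ \cite{Ind61}, and their generating function gives
\[
\theta^ne^{-\theta^2/4}=(4\pi)^{1/4}\sqrt{2^nn!}\int\psi_n\,p_\theta\,dx.
\]
Let $\omega=\sum_{j\le m}\omega_j\theta^j$ be a real polynomial that vanishes on $S$, with $\sum\omega_j^2=1$. Then $\omega^2e^{-\theta^2/4}=\int h_\omega p_\theta$, where $h_\omega\in L^\infty$ depends continuously on $\omega$. So $D_1^S\ge\omega^2e^{-\theta^2/4}/\|h_\omega\|_\infty$.

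We have $\int\omega^2e^{-\theta^2/4}dP\asymp_m\sum_j\omega_j^2\sigma^{2j}$ and $\E(m,P)=O_m(\sigma^{2m})$. By \eqref{eq:converse}, asymptotically optimal supports therefore have $\omega\to\theta^m$ up to sign. For these supports the integral is at least $(1-o(1))\,m!\,\sigma^{2m}$, by the extremal property of Hermite polynomials, and $\|h_\omega\|_\infty\le(1+o(1))\,2^m\sqrt{2(2m)!}$. Since $\tau_m(P)\sim(\sigma/2)^{2m}$,
\[
\liminf_{\sigma\to0}\frac{\E(m,P)}{\tau_m(P)}\ge\frac{2^mm!}{\sqrt{8(2m)!}}\ge\frac{(\pi m)^{1/4}}{\sqrt8}.
\]
\end{remark}

\subsection{Scale mixtures}
Consider the gamma family of fixed shape $\kappa>0$, indexed by the rate $\lambda=-\theta>0$. Then $A=-\kappa\log\lambda$ up to an additive constant, and $\Omega$ becomes the right half-plane. Let $\Pi_S(z)=\prod_{s\in S}\frac{z-s}{z+s}$. We claim that
\begin{equation}\label{eq:blaschke}
\Pi_S(\lambda)^2\le e^{-u_S(\lambda)}\le e(m+1)^\kappa\,\Pi_S(\lambda)^2.
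\end{equation}
The first inequality holds because $A+\log|\Pi_S|^2\in\mathcal V_S$. For the second, use the disc coordinate $\xi=(z-\lambda)/(z+\lambda)$, and let $\xi_s$ be the images of the nodes. In this coordinate, $A$ differs from $-\kappa\log(1-|\xi|^2)$ by a harmonic function. So
\[
-\kappa\log(1-|\xi|^2)-u_S-\sum_{s\in S}\log|\xi-\xi_s|^2
\]
is subharmonic. Its mean on the circle $|\xi|^2=m/(m+1)$ is at most $\kappa\log(m+1)+1$, and its value at $0$ is $-u_S(\lambda)-\log\Pi_S(\lambda)^2$. This proves \eqref{eq:blaschke}.

By \eqref{eq:potential}, $\E(m,P)$ equals $\inf_S\int\Pi_S^2\,dP$ up to factors polynomial in $m$. In particular, for a given distribution of rates, the shape $\kappa$ affects the error only through such factors.

\begin{proof}[Proof of Corollary~\ref{cor:exact}(b) and (c)]
In both cases the rate has a gamma distribution $P$. In (c), $\kappa=1$ and $P$ has shape $a$. In (b), after passing to $X^2$, we have $\kappa=1/2$ and $P$ has shape $a=\nu/2$. After rescaling, $dP=\lambda^{a-1}e^{-\lambda}d\lambda/\Gamma(a)$. It suffices to show that
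\[
\inf_{|S|=m}\int\Pi_S^2\,dP=\exp\big(-(1+o(1))\pi\sqrt{2am}\big).
\]

The lower bound follows Newman's method \cite{New64}. For each $s>0$, we have $\int_0^\infty\log|\frac{\lambda+s}{\lambda-s}|\,\frac{d\lambda}\lambda=\pi^2/2$, with a nonnegative integrand. Jensen's inequality for the probability measure $d\lambda/(\ell\lambda)$ on $[e^{-\ell},1]$ gives
\[
\int\Pi_S^2\,dP\ge\frac{\ell}{e\,\Gamma(a)}\exp\Big(-\frac{\pi^2m}\ell-\frac{a\ell}2\Big).
\]
Take $\ell=\pi\sqrt{2m/a}$.

For the upper bound, we use a lemma of Ganelius \cite{Gan76}: for each $r>0$ and each $m$, there are $m$ positive nodes with $\max_{0\le\lambda\le1}\lambda^r|\Pi_S(\lambda)|\le C_re^{-\pi\sqrt{rm}}$. Multiply these nodes by $m$, and use $|\Pi_S|\le1$ on $(m,\infty)$. For $r<a/2$ we obtain
\[
\int\Pi_S^2\,dP\le C_r^2\,m^{2r}e^{-2\pi\sqrt{rm}}\int\lambda^{-2r}dP+P((m,\infty)).
\]
The integral on the right is finite, and the last term is exponentially small in $m$. Let $m\to\infty$ and then $r\uparrow a/2$.
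\end{proof}

\subsection{Multiple dimensions and Poisson mixtures}
With a constant factor in $m$ to spare, zeros of high order can take the place of Lemma~\ref{lem:room}. Write $z=t+iy\in\C^d$ and $z^2=\sum_jz_j^2$. For $b>0$, let $\mathcal H_b$ be the Fock space of entire functions with
\[
\|g\|_b^2=\Big(\frac b{4\pi}\Big)^d\int_{\C^d}|g|^2e^{-b|y|^2/2}<\infty.
\]
Its reproducing kernel is $e^{-b(z-\bar\zeta)^2/8}$. For $b=1$ and real arguments, this is the affinity of the family $N(\theta,I_d)$. So, for that family and a finite set $S\subset\R^d$,
\[
D_2^S(\theta)=\sup\{|g(\theta)|^2:\|g\|_1\le1,\ g|_S=0\}.
\]
Define $R_S(\theta)$ by the same formula with $\|g\|_{1/2}\le1$. Since $\|g\|_1^2\le2^d\|g\|_{1/2}^2$, we have $R_S\le2^dD_2^S$.

\begin{lemma}\label{lem:jets}
Let $F$ be entire on $\C^d$ with $|F|\le e^{|y|^2/2}$, and suppose that it vanishes to order at least $8d$ on $S$. Then $|F(\theta)|\le C_dR_S(\theta)$ for all $\theta\in\R^d$.
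\end{lemma}
\begin{proof}
By translation, let $\theta=0$, and assume $F(0)\ne0$. Take $a$ from Lemma~\ref{lem:OT} with $v=\frac14\log|F|$. Near $s\in S$, the weight $e^{-v}$ is at least a positive multiple of $|z-s|^{-2d}$, so $a(s)=0$. The function $g=ae^{-z^2/32}$ satisfies $g(0)=1$ and
\[
|g|^2e^{-|y|^2/4}=|a|^2e^{-|y|^2/8}e^{-|z|^2/16}\le|a|^2e^{-v}e^{-|z|^2/16}.
\]
Hence $\|g\|_{1/2}^2\le C_d|F(0)|^{-1/4}$, and $|F(0)|\le|F(0)|^{1/4}\le C_dR_S(0)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:const}]
(a) For the first inequality, choose $S$ by Lemma~\ref{lem:volume} with $r=2m$, so that $\int D_2^S\,dP\le2\tau_m(P)$. Let $V$ be spanned by the $\theta$-derivatives of $p_\theta$ of order less than $8d$ at the points of $S$. Then $\dim V\le C_dm$. If $|h|\le1$ and $h$ annihilates $V$, the function $F(z)=\int h\,p_z$ satisfies the hypotheses of Lemma~\ref{lem:jets}. By duality,
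\[
\dist_{L^1}(p_\theta,V)\le C_dD_2^S(\theta).
\]

Suppose first that the mixing distribution is finitely supported, and let $\pi_\theta$ be a nearest point to $p_\theta$ in $V$. By Carath\'eodory's theorem, some $Q$ with at most $\dim V+2$ atoms gives the pair $(\pi_\theta,\|p_\theta-\pi_\theta\|_{L^1})$ the same mean. The triangle inequality then gives
\[
\E(\dim V+2,P)\le\int\dist_{L^1}(p_\theta,V)\,dP.
\]
With $V$ fixed, this inequality extends to all mixing distributions by rounding. For the given $P$, its right side is at most $C_d\tau_m(P)$.

For the second inequality, let $S$ be the support of $Q\in\mathcal P_m$. Let $(g_j)$ be an orthonormal basis of $\{g\in\mathcal H_{1/2}:g|_S=0\}$. The entire function $\Phi(z)=\sum_jg_j(z)\overline{g_j(\bar z)}$ equals $R_S$ on $\R^d$ and satisfies $|\Phi|\le e^{|y|^2/4}$. Let $Z,Z'$ be independent $N(0,I_d)$ vectors, and put $h(x)=\mathbb E\,\Phi(x+iZ)$. Then $|h|\le2^{d/2}$. By the mean value property,
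\[
\int h\,p_\theta=\mathbb E\,\Phi(\theta+Z'+iZ)=R_S(\theta).
\]
As $R_S$ vanishes on $S$,
\begin{equation}\label{eq:R}
\int R_S\,dP\le C_d\,\TV(f_Q,f_P).
\end{equation}
Let $V'$ be spanned by the $\theta$-derivatives of $\sqrt{p_\theta}$ of order less than $4d$ at the points of $S$. For a unit vector $g\perp V'$, the function $(\int g\sqrt{p_z})^2$ satisfies the hypotheses of Lemma~\ref{lem:jets}. So $\dist_{L^2}(\sqrt{p_\theta},V')^2\le C_dR_S(\theta)$. Now use \eqref{eq:tau} and \eqref{eq:R}.

(b) Index the Poisson family by $\theta=2\sqrt\lambda$. If $|h_n|\le1$ for all $n$, then
\[
\Big|\sum_{n\ge0}h_n\,e^{-z^2/4}\frac{(z^2/4)^n}{n!}\Big|\le e^{(|z|^2-\Re z^2)/4}=e^{y^2/2}.
\]
So the proof of the first inequality applies unchanged, with $S$ chosen for $\tilde P$.

For the second, let $S$ consist of the points $\pm2\sqrt\lambda$ with $\lambda$ in the support of $Q$. Then $\Phi$ is even, so we can expand $e^\lambda\Phi(2\sqrt\lambda)=\sum_nh_n\lambda^n/n!$, with $|h_0|\le1$. On the circle $\lambda=ne^{i\varphi}$, this function has modulus at most $\exp(n-n\sin^2(\varphi/2))$. The formulas of Cauchy and Stirling give
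\[
|h_n|\le\frac{n!\,e^n}{n^n}\cdot\frac1{2\pi}\int_{-\pi}^{\pi}e^{-n\sin^2(\varphi/2)}\,d\varphi\le C,\qquad n\ge1.
\]
Thus $R_S(2\sqrt\lambda)$ is the Poisson expectation of a bounded sequence. This gives \eqref{eq:R}, with $\tilde P$ on the left and Poisson mixtures on the right. The rest of the proof is the same.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rates}(a)]
By the two parts of Theorem~\ref{thm:const}, the Poisson value of $m^\star(C\epsilon,P)$ is at most $C$ times the Gaussian value of $m^\star(\epsilon,\tilde P)$, and conversely. The measures $\tilde P$ range over all distributions on $[0,2\sqrt M]$. By \cite[Theorem 1]{MWY24}, the Gaussian worst case over an interval of half-length $R$ is of order
\[
\frac{\log\frac1\epsilon}{\log\big(1+R^{-1}\sqrt{\log\frac1\epsilon}\big)}\vee1,
\]
provided $R$ is at most a small power of $1/\epsilon$. For small $\epsilon$, this order is unchanged when $\epsilon$ is multiplied by a constant. Take $R=\sqrt M$.
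\end{proof}

\subsection{Mixing distributions with a bounded moment}
\begin{proof}[Proof of Corollary~\ref{cor:rates}(b)]
Constants may depend on $\alpha$ and $d$. The map $z\mapsto\sqrt{p_z}$ is entire with values in $L^2(\R^d)$, with norm $e^{|y|^2/4}$. By Cauchy's estimates, its Taylor polynomial of degree less than $n$ at $j\in\mathbb Z^d$ has squared error at most $Ce^{-n}$ on the unit cube centered at $j$.

Given $R\ge1$, use the order $n_j=\lceil\alpha\log(eR/(1+|j|))\rceil$ for each $j$ with $|j|\le R$. The Taylor coefficients span a space $V$ of dimension at most $\sum_jn_j^d\le CR^d$, and
\[
\dist_{L^2}(\sqrt{p_\theta},V)^2\le C\Big(\frac{1+|\theta|}R\Big)^\alpha,\qquad\theta\in\R^d.
\]
Outside the chosen cubes, this holds because the distance is at most one. Since $\beta\ge1$, integration gives $\tau_{\dim V}(P)\le C(\beta/R)^\alpha$. Taking $R\asymp m^{1/d}$ and applying Theorem~\ref{thm:const}(a) proves the upper bound for large $m$. For bounded $m$ it is trivial.

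For the lower bound, let $P_R$ be uniform on the centered ball of radius $R$. By Young's inequality, all eigenvalues of $T_{P_R}$ are at most $CR^{-d}$. So $\tau_{C_dm}(P_R)\ge1/2$ for $R=C'm^{1/d}$, with a large enough $C'\ge1$. Let $\gamma=(\beta/R)^\alpha\le1$. The measure $P=(1-\gamma)\delta_0+\gamma P_R$ satisfies the moment constraint, and $\tau_{C_dm}(P)\ge\gamma/2$ by \eqref{eq:tau}. Apply Theorem~\ref{thm:const}(a) again.
\end{proof}

\end{document}
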